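# Dimension-Free Reachability of Solution Sets by Gaussian and Hashed Subspace Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised subspace methods for nonlinear least-squares move, on each iteration, within a freshly drawn subspace of small dimension $l$. We show that suitably chosen steps of this kind reach a closed solution set of relative size $p$, with high probability, in a number of iterations that is logarithmic in $1/p$. The bound depends neither on the shape of the set nor on the number of variables.

For Gaussian sketches, $\mathcal O(1+l^{-1}\log(1/p))$ iterations and one final line search suffice from any starting point, where $p$ is the probability that a random line through that point meets the set. This order is optimal. For every sketch with a Johnson-Lindenstrauss second-moment property, including hashing with one nonzero per column, $\mathcal O(\log(2/p))$ iterations suffice on periodic problems from a uniformly random starting point, where $p$ is the relative volume. For such sketches in $\mathbb R^d$, the volume of successful starting points grows exponentially with the number of iterations.

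The step rules depend on the solution set, and we do not claim that they can be computed efficiently. The proof applies the Johnson-Lindenstrauss property to the Fourier frequencies of the solution of an obstacle problem.

## 1. Introduction

Consider the nonlinear least-squares problem
$$\min_{x\in\mathbb R^d} f(x)=\tfrac12\|r(x)\|_2^2,$$
where $r:\mathbb R^d\to\mathbb R^n$ is continuous and $d\ge2$. The Randomised Subspace Gauss-Newton (R-SGN) method of Cartis, Fowkes and Shao (2022a) draws a sketching matrix $S_k\in\mathbb R^{l\times d}$ on each iteration and sets
$$x_{k+1}=x_k+S_k^Ts_k,\qquad s_k\in\mathbb R^l. \tag{1}$$
It is motivated by the hope that Johnson-Lindenstrauss (JL) embeddings can reduce the dimension of an optimization problem at little cost. Its analysis shows that a sketch of constant size preserves the norm of the gradient, which gives convergence to stationarity.

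We ask whether the JL property also preserves access to the *solutions*. Let $\mathcal A$ be a closed set of acceptable points, such as $\{x:f(x)\le \inf f+\epsilon\}$. How many iterations of the form (1) are needed to reach $\mathcal A$, if each step must be fixed before the next subspace is drawn?

Two answers are immediate. If $\mathcal A$ has relative size $p$, random search takes about $1/p$ trials. If $\mathcal A$ contains a ball, we can steer towards its centre, but with Gaussian sketches each halving of the distance takes about $d/l$ iterations.

In the settings of Theorems 2 and 3, we prove that $\mathcal O(\log(2/p))$ iterations suffice, even for $l=1$. The set $\mathcal A$ may be nonconvex, disconnected, or have empty interior. For example, suppose that a bounded continuous model with $n$ outputs is fitted to data generated by a Gaussian parameter vector. Then, with high probability, accuracy $\epsilon$ can be reached in $\mathcal O(n\log(2/\epsilon))$ steps along Gaussian directions and one line search, however large $d$ is.

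These results concern what the iteration (1) can achieve. They are not convergence results for the Gauss-Newton choice of $s_k$.

## 2. Related Work and Motivation

Cartis, Fowkes and Shao (2022a,b) prove that $\mathcal O(\epsilon^{-2})$ sketched iterations give a gradient of norm at most $\epsilon$. Their constant involves a bound on $\|S_k\|_2$, which grows with $d/l$. For global optimization, Cartis, Massart and Otemissov (2021) bound the probability that a Gaussian subspace meets a ball of approximate minimisers, and then repeat the experiment. For fixed $l$, their success probability is exponentially small in $d$.

Much is known about a *single* random subspace.

- For convex cones, there is a sharp transition in the probability of intersection (Amelunxen et al., 2014), which is shared by many matrices with independent entries (Oymak and Tropp, 2015). For nonconvex sublevel sets, this approach guarantees only that the convex hull is met (Larsen et al., 2021).
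- Klartag and Regev (2011) show that most subspaces of dimension $d/2$ accurately sample any spherical set of measure at least $C\exp(-cd^{1/3})$. Ibiapina et al. (2026) give a sharp inequality for hyperplanes. Both results concern rotation-invariant subspaces.
- Hashing embeddings have been analysed for objectives of low effective dimension (Nayebi et al., 2019; Letham et al., 2020). Amireddy et al. (2024) prove a related sampling lemma on the Boolean cube.

Such results do not tell us how to choose a step in (1) without seeing the later subspaces. We also want to treat arbitrary sets without assuming rotation invariance.

There are related results on controlled random processes. Brownian motion can be steered into a set of Gaussian measure $p$ by Föllmer's drift, whose energy is $\log(1/p)$ (see Lehec, 2013). That drift acts continuously and in any direction. For walks on graphs, limited control raises a success probability $p$ to a power of $p$ (Azar et al., 1996; Georgakopoulos et al., 2022). We are not aware of an earlier bound for (1) that is logarithmic in $1/p$ and independent of $d$.

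Our proof uses partial balayage, a classical form of the obstacle problem (Gustafsson and Sakai, 1994). Ouyang, Spector and Stockdale (2026) use an obstacle problem as a dimension-free substitute for the Calderón-Zygmund decomposition, and it plays the same role here. Testing against the solution of a Poisson equation is also a standard device. The new ingredient is Lemma 4, which combines these tools with the JL property to bound hitting probabilities.

## 3. The Subspace Iteration

A *step rule* is a Borel function $\sigma:\mathbb R^d\times\mathbb R^{l\times d}\to\mathbb R^l$. It may depend on $\mathcal A$ and on the sketching distribution $\mathcal S$, and in Theorem 3 also on $x_0$.

> **Algorithm 1: Subspace iteration with a step rule**
>
> **Input:** $x_0\in\mathbb R^d$, a distribution $\mathcal S$ and a step rule $\sigma$.
>
> **For** $k=0,\dots,N-1$:
> 1. Draw $S_k\in\mathbb R^{l\times d}$ from $\mathcal S$, independently of the past.
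> 2. Set $s_k=\sigma(x_k,S_k)$ and $x_{k+1}=x_k+S_k^Ts_k$.

We impose no trust region, and we do not require $f$ to decrease on every iteration.

A set is *periodic* if it is invariant under translation by $\mathbb Z^d$. We identify it with a subset of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A problem posed on a box becomes periodic if we extend $r$ by reflection in the faces and rescale the variables. This preserves the relative volume of $\mathcal A$, and it amounts to reflecting the steps at the bounds.

## 4. Global rates of reachability

We assume the following form of the JL moment property (Kane and Nelson, 2014).

**Assumption 1.** There is $v\in(0,2]$ such that, for $S$ drawn from $\mathcal S$ and every $y\in\mathbb R^d$,
$$\mathbb E\|Sy\|_2^2=\|y\|_2^2,\qquad \operatorname{Var}\big(\|Sy\|_2^2\big)\le v\|y\|_2^4 .$$

Gaussian and hashing matrices satisfy this with $v=2/l$; see Section 4.1. The first result shows that every solution set has a basin whose volume grows exponentially.

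**Theorem 1.** Let Assumption 1 hold, let $\mathcal A\subset\mathbb R^d$ be compact with positive volume, and let $N\ge1$. There are a step rule and a compact set $\mathcal B$ with
$$\operatorname{vol}(\mathcal B)\ \ge\ \exp\Big(\frac{\lfloor N/20\rfloor}{50\sqrt v}\Big)\operatorname{vol}(\mathcal A)$$
such that $\mathbb P(x_N\in\mathcal A)\ge1-e^{-N/80}$ for every $x_0\in\mathcal B$.

For periodic problems, the basin soon fills most of the space.

**Theorem 2.** Let Assumption 1 hold. Let $\mathcal A$ be closed and periodic, with $p=\operatorname{vol}(\mathcal A\cap[0,1]^d)>0$, and let $x_0$ be uniformly distributed on $[0,1]^d$.

(a) The first subspace $x_0+\operatorname{range}(S_0^T)$ misses $\mathcal A$ with probability at most $v\lceil\log_2(1/p)\rceil^2$.

(b) For each $\delta\in(0,1)$, there is a step rule such that $\mathbb P(x_N\in\mathcal A)\ge1-\delta$ whenever
$$N\ \ge\ 1000\sqrt v\,\log(1/p)+200\log(2/\delta). \tag{2}$$

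Theorem 2 is intended for discrete sketches such as hashing, whose subspaces are closed subtori of dimension at most $l$. A Gaussian line is already dense in the torus. For Gaussian sketches we have instead the following result, which needs neither periodicity nor a random start.

**Theorem 3.** Let $S_k$ have independent $N(0,1/l)$ entries. Let $x_0\in\mathbb R^d$, let $\mathcal A\subset\mathbb R^d$ be closed, and suppose that a uniformly random line through $x_0$ meets $\mathcal A$ with probability $p>0$. For each $\delta\in(0,1)$, there is a step rule such that, whenever
$$N\ \ge\ \frac{1500}{l}\log\frac{4}{p\delta},$$
the line through $x_0$ and $x_N$ meets $\mathcal A$ with probability at least $1-\delta$.

When $\mathcal A$ is a sublevel set of $f$, an exact search along this last line finds a solution. Section 6 shows that the order $l^{-1}\log(1/p)$ is optimal, even for linear residuals.

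Every iterate lies in $x_0$ plus the span of the rows drawn so far. Hence, for sublevel sets, global minimisation over this growing subspace inherits the same guarantees without any knowledge of $\mathcal A$.

In data fitting, $\log(1/p)$ is controlled by the number of observations.

**Corollary 1.** Let $G:\mathbb R^d\to[-1,1]^n$ be continuous, let $r(x)=G(x)-G(x^\natural)$, and let $\mathcal A=\{x:\|r(x)\|_\infty\le\epsilon\}$, with $\epsilon,\delta\in(0,1)$. Put $\Lambda=n\log\lceil2/\epsilon\rceil+\log(2/\delta)$. Each of the following holds with probability at least $1-\delta$ over $x^\natural$.

(a) If $x^\natural\sim N(x_0,\tau^2I)$ with $\tau>0$, then $N=\mathcal O(1+\Lambda/l)$ suffices in Theorem 3.

(b) If $G$ is periodic and $x^\natural$ is uniform on $[0,1]^d$, independently of $x_0$, then $N=\mathcal O(\Lambda)$ suffices in Theorem 2(b).

*Proof.* Partition $[-1,1]^n$ into $M=\lceil2/\epsilon\rceil^n$ cubes of side at most $\epsilon$. Under the law of $G(x^\natural)$, the cubes of mass less than $\delta/M$ have total mass at most $\delta$. The set $\mathcal A$ contains the preimage of the cube that holds $G(x^\natural)$. So, with probability at least $1-\delta$, it has mass at least $\delta/M$ under the law of $x^\natural$. In both cases this mass is a lower bound for $p$. ∎

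### 4.1 Discussion on the choice of $S_k$

An *$h$-hashing matrix* has independent columns. Each column has $h$ nonzero entries in uniformly chosen distinct rows, equal to $\pm h^{-1/2}$ with independent uniform signs.

**Lemma 1.** Gaussian matrices with $N(0,1/l)$ entries, and $h$-hashing matrices with any $1\le h\le l$, satisfy Assumption 1 with $v=2/l$.

*Proof.* This is standard. Let $\|y\|_2=1$. In the Gaussian case, $\|Sy\|_2^2$ is distributed as $\chi_l^2/l$. For a hashing matrix with columns $c_i$,
$$\|Sy\|_2^2=1+2\sum_{i<j}y_iy_j\langle c_i,c_j\rangle .$$
The inner products are centred and uncorrelated, and each has variance $1/l$. ∎

Independence within a sketch gives a further gain. Suppose that $S_k$ is a stack of $b$ independent, identically distributed blocks, each of which satisfies Assumption 1 with constant $v$ after rescaling. A step rule can use the blocks one after another. Theorems 1 and 2(b) then hold with this $v$ and with $bN$ in place of $N$.

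For Gaussian matrices and matrices of independent signs, we may take $b=l$ and $v=2$. The volume in Theorem 1 then grows like $e^{cNl}$, and (2) becomes $N=\mathcal O(1+l^{-1}\log(2/(p\delta)))$.

Sampling matrices with $l\ll d$ do not satisfy Assumption 1, and Section 6 shows that no dimension-free bound holds for them.

## 5. Proofs

We shall show that every compact set $A$ lies in a substantially larger set, from each point of which a random subspace meets $A$ with probability at least $1/10$. Repeating this gives nested sets, and the step rule descends through them.

### 5.1 The sketched Laplacian

Let $X$ be $\mathbb R^d$, $\mathbb T^d$ or the unit sphere $\mathbb S^{d-1}$. Write $|\cdot|$ for volume, normalised so that $|X|=1$ in the two compact cases, and write $\Delta$ for the Laplacian of $X$. We attach a random search set $L(x)$ to each $x\in X$, and define a random differential operator $D$.

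- On $\mathbb R^d$ and $\mathbb T^d$, draw $S$ as in Assumption 1. Put $L(x)=x+\operatorname{range}(S^T)$ and $Du=\operatorname{tr}(S\,\nabla^2u\,S^T)$.
- On $\mathbb S^{d-1}$, draw a uniform unit vector $\xi\perp x$. Let $L(x)$ be the great circle through $x$ and $\xi$, and put $Du(x)=(d-1)\nabla^2u(x)[\xi,\xi]$, using the Riemannian Hessian. In this case set $v=2$.

For compact $A\subset X$, let
$$F(x)=\mathbf 1\{L(x)\cap A\ne\emptyset\},\qquad q_A(x)=\mathbb E\,F(x).$$
The pairs $(x,S)$, or $(x,\xi)$, for which $F=1$ form a countable union of compact sets. So $F$ and $q_A$ are Borel. Note that $q_A=1$ on $A$.

**Lemma 2.** For $u\in H^2(X)\cap W^{2,1}(X)$,
$$\mathbb E\,Du=\Delta u,\qquad \int\mathbb E\,(Du-\Delta u)^2\le v\int(\Delta u)^2,\qquad \int \mathbb E\,[F\,Du]=0. \tag{3}$$

*Proof.* By density, we may take $u$ smooth and compactly supported.

Consider first $\mathbb R^d$ and $\mathbb T^d$. Assumption 1 gives $\mathbb E\,S^TS=I$, which proves the first identity. At frequency $\omega$, the Fourier symbols of $D$ and $\Delta$ are $-\|S\omega\|_2^2$ and $-\|\omega\|_2^2$. The inequality therefore follows from Plancherel's theorem and Assumption 1 with $y=\omega$.

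For each row $\xi$ of $S$, the function $F$ is invariant under translation along $\xi$. Hence $\int F(x)u(x+t\xi)\,dx$ does not depend on $t$. Differentiating twice at $t=0$ and summing over the rows gives $\int F\,Du=0$.

On the sphere, put $m=d-1$ and $R=\nabla^2u(x)$. Then
$$\mathbb E\,R[\xi,\xi]=\frac{\operatorname{tr}R}{m},\qquad \mathbb E\,R[\xi,\xi]^2=\frac{(\operatorname{tr}R)^2+2\|R\|_F^2}{m(m+2)}.$$
So $Du(x)$ has mean $\Delta u(x)$ and variance at most $2\|R\|_F^2$. The inequality follows from Bochner's identity
$$\int\|\nabla^2u\|_F^2=\int(\Delta u)^2-(d-2)\int\|\nabla u\|_2^2 .$$
Finally, the rotation
$$(x,\xi)\mapsto(x\cos t+\xi\sin t,\ -x\sin t+\xi\cos t)$$
preserves both $F$ and the uniform law on orthonormal pairs. Thus $\int\mathbb E\,[F\,u(x\cos t+\xi\sin t)]$ does not depend on $t$, and we again differentiate twice. ∎

### 5.2 Doubling a set

The next lemma is partial balayage. It spreads the uniform distribution on a set over twice the volume, using a potential whose Hessian vanishes elsewhere. We include a proof for completeness.

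**Lemma 3.** Let $B\subset X$ be measurable with $0<|B|<\infty$. There are a measurable set $B^+\supset B$ with $|B^+|=\min\{2|B|,|X|\}$ and a function $u\in H^2(X)\cap W^{2,1}(X)$ such that
$$\Delta u=\frac{\mathbf 1_{B^+}}{|B^+|}-\frac{\mathbf 1_B}{|B|},\qquad \nabla^2u=0\ \text{ almost everywhere outside }B^+. \tag{4}$$

*Proof.* If $2|B|\ge|X|$, then $X$ is compact. We take $B^+=X$ and solve Poisson's equation, whose right-hand side has mean zero.

Otherwise, we minimise
$$\mathcal E(w)=\tfrac12\|\nabla w\|_{L^2}^2+\tfrac12\|w\|_{L^1}-\int_Bw$$
over $H^1\cap L^1$. In the compact cases, Poincaré's inequality gives
$$\int_Bw\le|B|\,\|w\|_{L^1}+C\|\nabla w\|_{L^2},$$
where $|B|<1/2$. On $\mathbb R^d$, Nash's inequality $\|w\|_{L^2}\le C\|\nabla w\|_{L^2}^{d/(d+2)}\|w\|_{L^1}^{2/(d+2)}$ and Young's inequality give
$$\int_Bw\le\tfrac14\|\nabla w\|_{L^2}^2+\tfrac14\|w\|_{L^1}+C'.$$
These constants are used only to prove existence. In each case, minimising sequences are bounded in $H^1\cap L^1$, and weak lower semicontinuity yields a minimiser $w$. Replacing it by its absolute value, we may assume $w\ge0$.

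Comparing $w$ with $w+t\phi$ as $t\to0$ shows that
$$\Big|\int_B\phi-\int\langle\nabla w,\nabla\phi\rangle\Big|\le\tfrac12\|\phi\|_{L^1}\qquad\text{for all }\phi\in H^1\cap L^1.$$
Hence $\Delta w=\mu-\mathbf 1_B$ for a function $\mu$ with $\|\mu\|_{L^\infty}\le1/2$. Comparing $w$ with $(1+t)w$ gives $\int\mu w=\frac12\int w$. Therefore $\mu=1/2$ almost everywhere on $\Omega=\{w>0\}$.

Elliptic regularity gives $w\in H^2_{\rm loc}$, and the gradient of a Sobolev function vanishes almost everywhere on its zero set (Gilbarg and Trudinger, 2001, Theorem 8.8 and Lemma 7.7). Applying the latter fact to $w$ and then to its first derivatives shows that $\nabla w$ and $\nabla^2w$ vanish almost everywhere outside $\Omega$. There we have $\mu=\mathbf 1_B$. Since $\mu\le1/2$, the set $B\setminus\Omega$ is null, and
$$\Delta w=\tfrac12\mathbf 1_\Omega-\mathbf 1_B .$$

Integrating this equation gives $|\Omega|=2|B|$. On $\mathbb R^d$, we justify the integration by testing against smooth cutoffs $\zeta(x/R)$ that increase to one; the left-hand side then contributes $\mathcal O(R^{-2}\|w\|_{L^1})$.

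It follows that $\Delta w\in L^2$, and so $w\in H^2$. Its derivatives vanish outside a set of finite measure, so $w\in W^{2,1}$ as well. Take $B^+=\Omega\cup B$ and $u=w/|B|$. ∎

### 5.3 One iteration

Fix a compact set $A$, write $q=q_A$, and let $m(B)=|B|^{-1}\int_Bq$. The following inequality limits how far the average hitting probability can fall when a set is doubled.

**Lemma 4.** For $B$ and $B^+$ as in Lemma 3,
$$\big(m(B)-m(B^+)\big)^2\ \le\ v\Big(\frac1{|B|}-\frac1{|B^+|}\Big)\int_{B^+}q(1-q). \tag{5}$$

*Proof.* Let $u$ satisfy (4). The last identity in (3) gives
$$m(B)-m(B^+)=-\int q\,\Delta u=\int\mathbb E\,[F\,(Du-\Delta u)].$$
The factor $Du-\Delta u$ has mean zero at almost every point, and it vanishes outside $B^+$. So the right-hand side equals
$$\int_{B^+}\mathbb E\,[(F-q)(Du-\Delta u)].$$
Now apply the Cauchy-Schwarz inequality and the inequality in (3), using
$$\mathbb E(F-q)^2=q(1-q),\qquad \int(\Delta u)^2=\frac1{|B|}-\frac1{|B^+|}. \qquad ∎$$

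**Lemma 5.** Let $A\subset X$ be compact with $|A|>0$.

(a) For each integer $k\ge0$, there is a set of volume $\min\{2^k|A|,|X|\}$ on which the average of $1-q_A$ is at most $vk^2$.

(b) There is a compact set $A'\supset A$ such that $q_A\ge1/10$ on $A'$, and
$$|A'|\ge|A|+\tfrac1{10}\min\{|A|,\,|X|-|A|\}, \tag{6}$$
$$|A'|\ge\min\big\{e^{1/(50\sqrt v)}|A|,\ |X|/2\big\}. \tag{7}$$

*Proof.* (a) Put $B_0=A$, $B_k=B_{k-1}^+$ and $e_k=1-m(B_k)$, so that $e_0=0$. Since $|B_k|\le2|B_{k-1}|$, inequality (5) gives $e_k-e_{k-1}\le\sqrt{ve_k}$. This implies $\sqrt{e_k}\le\sqrt{e_{k-1}}+\sqrt v$, and hence $e_k\le vk^2$.

(b) We may assume $|A|<|X|$. Let $Q=\{q\ge1/10\}$. The shell $E=A^+\setminus A$ has volume $\min\{|A|,|X|-|A|\}$. Let $\bar q$ be the average of $q$ on $E$. As $q=1$ on $A$, we have
$$m(A)-m(A^+)=\frac{|E|}{|A^+|}(1-\bar q),\qquad \int_{A^+}q(1-q)\le|E|\,\bar q(1-\bar q),$$
the second by concavity. Substituting into (5) gives
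$$1-\bar q\ \le\ v\frac{|A^+|}{|A|}\,\bar q\ \le\ 4\bar q .$$
Thus $\bar q\ge1/5$. Since $q\le1$, the set $Q$ contains at least one ninth of $E$. So $|Q|$ strictly exceeds the right-hand side of (6).

If $v>1/16$, then $e^{1/(50\sqrt v)}<1.1$, and (6) implies (7).

If $v\le1/16$, apply (a) with $k=\lfloor1/(2\sqrt v)\rfloor\ge2$. The average of $1-q$ on $B_k$ is at most $1/4$. By Markov's inequality, $Q$ contains more than half of $B_k$, so
$$|Q|>\min\{2^{k-1}|A|,\ |X|/2\}.$$
Here $k-1\ge(k+1)/3\ge1/(6\sqrt v)$, so $|Q|$ strictly exceeds the right-hand side of (7).

By inner regularity, some compact subset of $Q$ satisfies both bounds. Let $A'$ be its union with $A$. ∎

### 5.4 Descending through nested sets

Given a compact set $A_0$ of positive volume and an integer $J$, define $A_j=A_{j-1}'$ for $1\le j\le J$. The *level* of $x\in A_J$ is the least $j$ such that $x\in A_j$. We use the following rule.

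> If $x$ has level $j\ge1$ and $L(x)$ meets $A_{j-1}$, move to a point of the intersection. Otherwise, stay at $x$.

To make the rule Borel on $\mathbb R^d$ and $\mathbb T^d$, we take the lexicographically first of the admissible vectors $s$ of least norm. On the sphere, we take the lexicographically first point of the intersection.

The level never increases. While it is positive, each iteration lowers it with conditional probability at least $1/10$. So, for every starting point in $A_J$ and every $N\ge20J$, Chernoff's bound gives
$$\mathbb P(x_N\notin A_0)\ \le\ \mathbb P\big(\operatorname{Bin}(N,\tfrac1{10})<J\big)\ \le\ e^{-N/80}. \tag{8}$$

**Proof of Theorem 1.** Take $X=\mathbb R^d$, $A_0=\mathcal A$, $J=\lfloor N/20\rfloor$ and $\mathcal B=A_J$. Then apply (7) and (8). ∎

**Proof of Theorem 2.** Take $X=\mathbb T^d$ and $A_0=\mathcal A$. Part (a) is Lemma 5(a) with $k=\lceil\log_2(1/p)\rceil$.

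For (b), inequality (7) gives $|A_j|\ge1/2$ once $j\ge50\sqrt v\log(1/p)$. From then on, (6) shrinks the volume of the complement by a factor of at most $0.9$ per level. Hence $|A_J|\ge1-\delta/2$ for
$$J=\lceil50\sqrt v\log(1/p)\rceil+\lceil10\log(1/\delta)\rceil .$$
Condition (2) ensures that $N\ge20J$ and $e^{-N/80}\le\delta/2$. The result follows from (8). ∎

**Proof of Theorem 3.** The unit vectors $\theta$ for which $x_0+\mathbb R\theta$ meets $\mathcal A$ form a Borel set of measure $p$, symmetric under $\theta\mapsto-\theta$. Choose a symmetric compact subset $A_0$ of measure at least $p/2$, and construct the sets $A_j$ on $X=\mathbb S^{d-1}$. Each function $q_A$ is even, so we may take every $A_j$ to be symmetric.

The proof of Theorem 2(b) applies on the sphere with $v=2$. From a uniform starting point, the rule is in $A_0$ after $M$ moves with probability at least $1-\delta$, provided that
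$$M\ge1000\sqrt2\log(2/p)+200\log(2/\delta). \tag{9}$$

We realise these moves, up to sign, as the directions of $y=x-x_0$, using the rows of the sketches one at a time. For the very first row $g$, set $y=g$, which has a uniform direction.

For each later row $g$, the plane spanned by $y$ and $g$ cuts the sphere in a uniformly random great circle through $y/\|y\|_2$. The rule selects a point $z$ that depends only on $y/\|y\|_2$ and this circle. Given these, the direction of $g$ has no atoms, so almost surely $z$ is not parallel to $g$. There is then a unique $t\in\mathbb R$ for which $y+tg$ is a nonzero multiple of $z$. We replace $y$ by $y+tg$. The sign of the multiple does not affect the level.

The moves along the rows of $S_k$ add up to a step $S_k^Ts_k$ that depends only on $x_k-x_0$ and $S_k$. Thus $N$ iterations provide $M=Nl-1$ moves on the sphere, and the assumed bound on $N$ implies (9). ∎

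## 6. Examples and Lower Bounds

The following bounds hold for any choice of steps, including choices that depend on the whole past. The first shows that the Gaussian rates are optimal up to absolute constants.

**Proposition 1.** Let the sketches be Gaussian, with $12\le n\le d$ and $l\le n/4$.

(a) Let $r(x)=Px-e_1$, where $P$ selects the first $n$ coordinates and $e_1$ is the first coordinate vector of $\mathbb R^n$. Let $x_0=0$ and $\mathcal A=\{\|r\|_2\le\epsilon\}$ with $0<\epsilon\le1/2$, and define $p$ as in Theorem 3. If the line $\mathbb Rx_N$ meets $\mathcal A$ with probability at least $1/2$, then
$$N\ \ge\ \frac{n\log(1/\epsilon)}{2l}\ \ge\ \frac{\log(1/p)}{4l}.$$

(b) If $\mathcal A$ is a ball in $\mathbb R^d$, then all starting points from which $\mathbb P(x_N\in\mathcal A)\ge1/2$ lie in a ball of volume $e^{2Nl}\operatorname{vol}(\mathcal A)$.

*Proof.* (a) Let $\alpha_k$ be the distance from $e_1$ to the line $\ell_k=\mathbb RPx_k$. If $Px_k=0$, take $\ell_k$ to be a fixed line orthogonal to $e_1$. Then $\alpha_0=1$.

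The vector $Px_{k+1}$ lies in $\ell_k+\operatorname{range}(PS_k^T)$. The projection of this space onto $\ell_k^\perp$ is a uniformly random subspace of dimension $l$. Hence $\alpha_{k+1}^2\ge\alpha_k^2Z_k$, where $Z_k$ has the distribution $\operatorname{Beta}((n-1-l)/2,\,l/2)$. Moreover,
$$\mathbb E\log(1/Z_k)\le\mathbb E[1/Z_k]-1=\frac l{n-l-3}\le\frac{2l}n .$$
Markov's inequality for $\sum_k\log(1/Z_k)$ gives
$$\mathbb P(\alpha_N\le\epsilon)\le \frac{Nl}{n\log(1/\epsilon)},$$
which proves the first bound. For the second, the ball of radius $\epsilon$ about $e_1$ lies in the ball of radius $2$ about the origin. Comparing their volumes gives $p\ge(\epsilon/2)^n\ge\epsilon^{2n}$.

(b) Let the ball have centre $0$ and radius $\epsilon$, and let $\|x_0\|_2>\epsilon$. Now $\|x_{k+1}\|_2^2\ge\|x_k\|_2^2Z_k$, where $Z_k$ has the distribution $\operatorname{Beta}((d-l)/2,\,l/2)$ and $\mathbb E\log(1/Z_k)\le2l/d$. The same argument gives $d\log(\|x_0\|_2/\epsilon)\le2Nl$. ∎

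**Hashing.** Theorem 2(a) is sharp up to a constant factor for 1-hashing. The reason is the collision effect noted by Letham et al. (2020).

Let $\mathcal A$ be the set on which each of the first $m$ coordinates is within $1/8$ of an integer, so that $p=4^{-m}$. Suppose that two of these coordinates are hashed to the same row. Then their sum or their difference is constant on the subspace, and this constant is uniformly distributed modulo one. The subspace can meet $\mathcal A$ only if the constant is within $1/4$ of an integer. So the probability of a miss is at least
$$\tfrac12\big(1-e^{-m(m-1)/(2l)}\big).$$
For $2\le m\le\min\{d,\sqrt l\}$, this has the same order as the upper bound $8m^2/l$ from Theorem 2(a).

**Sampling.** Let $\mathcal A$ be the set on which the first coordinate lies in $[0,1/2]$ modulo one, so that $p=1/2$. A sketch that samples $l$ coordinates uniformly can change the first coordinate with probability at most $l/d$. From a uniform start,
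$$\mathbb P(x_N\in\mathcal A)\le\frac12+\frac{Nl}{2d}.$$
Block-coordinate methods therefore need at least $d/(2l)$ iterations to succeed with probability $3/4$. By Theorem 2, hashing needs only a constant number.

## 7. Conclusions

The JL second-moment property, which concerns one vector at a time, is enough to give every compact set of positive volume an exponentially growing basin under subspace steps. For periodic problems with a random start, and for Gaussian sketches with any start and a final line search, this yields iteration bounds that are logarithmic in the relative size of the solution set and independent of the dimension.

Two questions remain. For sparse hashing over many iterations, we obtain a speed-up of $\sqrt l$ in the sketch size, and we do not know whether the Gaussian speed-up of $l$ holds. It also remains to identify the nonconvex problems for which steps of comparable quality can be computed from residuals and Jacobian actions alone.
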